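# A Sharp Error Threshold for Randomly Faulty Shaping Advice in Reinforcement Learning with a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaping advice is a potential function that is fixed before learning begins, so its errors cannot be averaged away by reading it again. We determine how many errors can be tolerated in the following model. A task has horizon $H$, time-indexed states, $A$ actions, and arbitrary stochastic transitions. The potential equals the optimal value function, except that each state is independently faulty with probability $p<1/2$, and an adversary chooses the values at faulty states. Suppose that the agent has a simulator which can be reset to states already seen. For fixed $A$ and $p$, we prove that it can act near-optimally in every such task, with a number of simulator calls polynomial in $H$ and independent of the number of states, if and only if
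$$(1-2p)\ln\frac{1-p}{p}>\ln A.$$
Resets are necessary: without them, for every $p>0$, some two-action tasks require $2^{\Omega(p\sqrt H)}$ episodes. For cooperating agents with one independently faulty potential each, the threshold does not depend on the number of agents. We also locate the threshold for turn-based zero-sum games against an opponent who does not see the advice.

## I. Introduction

Reinforcement learning (RL) agents improve their behavior using rewards from an environment [1]. When a reward arrives only after a long sequence of correct actions, finding it can take time exponential in the horizon. A common remedy is to supply a *potential* $\phi$ and to add its change along each transition to the reward [2]. If $\phi$ is the optimal value function, the expected shaped reward of an action is its optimal advantage, and looking one step ahead is enough.

Xiao, Ramasubramanian and Poovendran [3] call this additional reward *shaping advice*, and use it in single- and multi-agent actor-critic algorithms. They stress two practical features: the advice is given only once, and it need not come from an expert. Their analysis concerns the limit points of learning, and their evidence for faster learning is experimental.

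These two features raise a question. A non-expert makes mistakes, and a mistake that is written down once is repeated at every visit. *How often can the advice be wrong and still turn an exponentially hard task into a polynomial one?*

We study advice that is correct at most states and arbitrary at a random fraction $p$ of them. The obvious ways of using it fail. A greedy agent can be misled at a constant fraction of its steps. Deeper lookahead maximizes over more states, and so finds more overrated ones. Averaging over successors leaves a bias of order $p$ at every step. Our contributions are as follows.

- **A sharp threshold (Theorem IV.1).** With a resettable simulator, polynomially many calls suffice in every finite-horizon task exactly when $(1-2p)\ln\frac{1-p}{p}>\ln A$. With two actions the threshold is $p\approx0.223$. We assume no structure on the transitions and use no function class. Our algorithm, *Filtered Shaping Advice (FSA)*, repairs the potential by alternating order statistics with Bellman backups.
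- **The need for resets (Theorem IV.7).** An agent that sees advice only along its own episodes can need $2^{\Omega(p\sqrt H)}$ episodes, however small the constant $p$ is. This covers actor-critic methods that use shaping in the manner of [3].
- **Cooperative teams (Theorem V.1).** With a simulator, one shared potential tolerates only an error rate exponentially small in the number of agents. One independently faulty potential per agent tolerates the single-agent rate. Decentralized policies can then be trained, provided that their class contains an optimal policy.
- **Competitive tasks (Theorem V.2).** We find the threshold between polynomial and exponential simulator cost in turn-based zero-sum stochastic games, when the opponent does not see the advice.

Section II discusses related work, and Section III states the model. Sections IV and V treat one agent and several agents. Section VI evaluates the thresholds, and Section VII concludes.

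## II. Related Work

Potential-based shaping preserves optimal policies [2], and it was extended to potentials of states and actions in [4]. Preserving optimal policies does not determine the course of learning; see [5] for a recent study. Gupta et al. [6] proved regret bounds for tabular tasks in which a multiple of the potential bounds the optimal value at every state. Golowich and Moitra [7] studied tabular Q-learning with predicted values. Cheng et al. [8] used a heuristic to shorten the horizon, at the price of a bias governed by its error. Rohatgi et al. [9] used backtracking to sample from a tree with an imperfect value estimate. These results do not give near-optimal control of arbitrarily large stochastic tasks when a constant fraction of the advice is arbitrary.

The closest earlier results concern trees. Sequential decoding searches a code tree using noisy evidence that is received once [10], [11]. Arias-Castro et al. [12] found the threshold for detecting a path planted in a tree with random labels. Boczkowski et al. [13] studied search with permanently faulty pointers, including pointers set by an adversary at random locations, which is the kind of fault used here. The comparison between a relative entropy and the logarithm of a branching factor is classical in this literature, and our single-agent converse uses a standard argument. What is new is that the same threshold can be attained in every stochastic task, with real-valued advice and adversarial faulty values. For games, Nau [14] and Pearl [15] showed that minimax search can amplify errors in an evaluation function. Theorem V.2 determines, in our fault model, when an efficient algorithm can overcome such errors.

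Sparse sampling [16] plans at a cost independent of the number of states, but would evaluate our filter in quasi-polynomial time. We use the multilevel Monte Carlo method [17] instead. It has previously been applied to nested expectations and Bellman equations [18], [19].

Stronger forms of access to the environment are known to help RL under various structural assumptions [20]–[22]. Our lower bound without resets uses the familiar device of states that almost never repeat. Its way of concealing losses is inspired by Burke's theorem on the output of a queue [23].

## III. Background

### A. Single-Agent Reinforcement Learning

A *task* is an MDP with horizon $H$, $A\ge2$ actions, and a finite state set $S=S_1\sqcup\dots\sqcup S_H$ of any size. The initial state is drawn from a distribution on $S_1$. Taking action $a$ at $s\in S_h$ produces a random reward $r\ge0$ and a next state $s'$, which lies in $S_{h+1}$ or is the terminal state $\bot$. The rewards along any trajectory, from any state, sum to at most $1$. Define
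$$(\mathcal TW)(s)=\max_a\mathbb E_{s,a}[r+W(s')].$$
The optimal value function satisfies $V^*=\mathcal TV^*$ and $V^*(\bot)=0$. Let $Q^*(s,a)=\mathbb E_{s,a}[r+V^*(s')]$ and $J^*=\mathbb E\,V^*(s_1)$, and fix a deterministic optimal policy $\pi^*$.

A *simulator call* returns either a fresh initial state, or a fresh sample $(r,s')$ for a chosen action at a state seen before. A *planner* plays one real episode, and may call the simulator before each action.

### B. Multi-Agent Reinforcement Learning

In a *cooperative task*, $n$ agents with $A_0\ge2$ actions each share one reward. This is a task with $A=A_0^n$ joint actions. A decision rule is *decentralized* if each agent's action depends only on its own observation of the state.

In a *competitive task*, at each step a team chooses one of $A$ actions, and an opponent sees it and chooses one of $B$ actions. The opponent minimizes the team's reward. Here
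$$(\mathcal TW)(s)=\max_a\min_b\mathbb E_{s,a,b}[r+W(s')],$$
and $V^*$, $Q^*(s,a,b)$ and $J^*$ are defined accordingly.

### C. Faulty Shaping Advice

There are $m\ge1$ potentials $\phi_1,\dots,\phi_m:S\to[0,1]$, which the agent can read at any state it has seen. The basic case is $m=1$. The agent knows $H$, $A$, $m$ and a bound $p\in(0,1/2)$ on the error rate.

**Assumption III.1.** The task is fixed first. The advice is then generated once, as follows.

1. A random set $\mathcal F$ of *faulty* pairs $(i,s)$ is drawn. Any $j$ distinct pairs whose states lie on a common trajectory are all faulty with probability at most $p^j$.
2. If $(i,s)\notin\mathcal F$, then $|\phi_i(s)-V^*(s)|\le\xi$.
3. Subject to this, an adversary chooses the advice. It knows the task, the set $\mathcal F$ and the algorithm, but not the random numbers used afterwards.

Independent faults of rate $p$ satisfy the first condition. **All our lower bounds use independent faults and $\xi=0$.** The *return* of a planner is its expected reward in the real episode, averaged also over the advice.

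In the terminology of [3], this is uniform advice. Our positive results also apply to nonuniform advice $\phi_i(s,a)$ that is within $\xi$ of $Q^*(s,\cdot)$ whenever $(i,s)\notin\mathcal F$, by taking the maximum over $a$.

Let
$$\mathrm{kl}(\theta,p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p},\qquad D(p)=\mathrm{kl}(1-p,p)=(1-2p)\ln\frac{1-p}p .$$

## IV. Faulty Shaping Advice in Single-Agent RL

This section first proves the following theorem, and then shows that its positive part fails without resets.

**Theorem IV.1.** *Fix $A\ge2$, $m\ge1$ and $p\in(0,1/2)$, and let Assumption III.1 hold.*

*(i) If $mD(p)>\ln A$, there is a constant $C=C(A,m,p)$ with the following property. For every $H$ and $\epsilon\in(0,1)$, some planner makes at most $(2H/\epsilon)^C$ simulator calls and has return at least $J^*-\epsilon$ in every task, whenever $\xi\le\epsilon^3/(30A^2H^3)$.*

*(ii) If $mD(p)<\ln A$, there is $c>0$ such that every planner making at most $e^{cH}$ calls has return $o(1)$, as $H\to\infty$, on some deterministic task with $J^*=1$.*

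*(iii) If $mD(p)=\ln A$, there is $c>0$ such that, for large $H$, every planner making at most $e^{c\sqrt H}$ calls has return at most $3/4$ on some such task.*

### A. Filtering the Advice

Along an optimal trajectory, about a fraction $1-p$ of the advice is correct. Below the threshold, even a policy that seeks out faults is unlikely to find a trajectory on which a fraction $1-p$ is faulty. This suggests using an order statistic of the advice along a trajectory. However, $V^*$ itself fluctuates along a stochastic trajectory, and such a statistic would be biased. We therefore place a Bellman backup inside each step of the recursion that computes the order statistic.

Sort the advice at $s$ as $\phi_{(1)}(s)\ge\dots\ge\phi_{(m)}(s)$, and put $\phi_{(0)}(s)=1$. For integers $d\ge0$ and $k$, let $W_{d,k}(\bot)=0$. For $s\in S$, let $W_{0,k}(s)=\mathbf 1\{k\le0\}$ and
$$W_{d,k}(s)=\max_{0\le c\le m}\min\big\{\phi_{(c)}(s),\ (\mathcal TW_{d-1,k-c})(s)\big\}.\tag{1}$$
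These functions take values in $[0,1]$. On a single long path without rewards, $W_{d,k}$ is the $k$-th largest of the next $md$ advice values.

Let $f(s)$ be the number of faulty potentials at $s$, with $f(\bot)=0$. Let $F_d$ be the sum of $f$ over the first $d$ states of a trajectory. Write $\mathbb P^\pi_s$ for the law of a trajectory from $s$ under a possibly history-dependent policy $\pi$, with the advice held fixed.

**Lemma IV.2.** *For every realization of the advice and all $s,d,k$,*
$$W_{d,k}(s)-V^*(s)\le\xi+\sup_\pi\mathbb P_s^\pi(F_d\ge k),\tag{2}$$
$$V^*(s)-W_{d,k}(s)\le\xi+\mathbb P_s^{\pi^*}(F_d>md-k).\tag{3}$$

*Proof.* Both bounds hold at $\bot$. Let $d=0$. If $k\le0$, then $W_{0,k}=1$ and the probability in (2) is $1$. If $k>0$, then $W_{0,k}=0$ and the probability in (3) is $1$. Both bounds follow because $V^*\in[0,1]$.

For the induction step, $V^*=\mathcal TV^*$ gives, for any $W$,
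$$\begin{aligned}(\mathcal TW-V^*)(s)&\le\max_a\mathbb E_{s,a}[(W-V^*)(s')],\\ (V^*-\mathcal TW)(s)&\le\mathbb E_{s,\pi^*(s)}[(V^*-W)(s')].\end{aligned}\tag{4}$$

Consider term $c$ of (1). If $c>f(s)$, one of the $c$ largest advice values is not faulty, so $\phi_{(c)}(s)\le V^*(s)+\xi$. If $c\le f(s)$, then (4) and the induction hypothesis give
$$\begin{aligned}(\mathcal TW_{d-1,k-c}-V^*)(s)&\le\xi+\max_a\mathbb E_{s,a}\sup_\pi\mathbb P^\pi_{s'}\big(F_{d-1}\ge k-f(s)\big)\\&=\xi+\sup_\pi\mathbb P_s^\pi(F_d\ge k).\end{aligned}$$
This proves (2).

For (3), take $c=m-f(s)$. There are $c$ values that are not faulty, so $\phi_{(c)}(s)\ge V^*(s)-\xi$. Also $m(d-1)-(k-c)=md-k-f(s)$. Hence (4) and the induction hypothesis give
$$(V^*-\mathcal TW_{d-1,k-c})(s)\le\xi+\mathbb E_{s,\pi^*(s)}\,\mathbb P^{\pi^*}_{s'}\big(f(s)+F_{d-1}>md-k\big).$$
The right side equals that of (3). ∎

The bounds depend on where the faults are, but not on the faulty values or on the fluctuations of $V^*$.

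Suppose now that $mD(p)>\ln A$. By continuity, there is $\theta\in(p,1-p)$ such that
$$\kappa:=\min\big\{m\,\mathrm{kl}(\theta,p)-\ln A,\ \ m\,\mathrm{kl}(1-\theta,p)\big\}>0.\tag{5}$$

**Lemma IV.3.** *Let $L\ge1$ and $k=\lceil\theta mL\rceil$. For every fixed state $s$, with expectation over the advice,*
$$\mathbb E\,|W_{L,k}(s)-V^*(s)|\le\xi+2e^{-\kappa L}.$$

*Proof.* On a fixed trajectory, $F_L$ is a sum of at most $mL$ fault indicators $I_t$. For $z\ge1$, expand $z^{F_L}=\prod_t(1+(z-1)I_t)$. Assumption III.1 gives $\mathbb E z^{F_L}\le(1+(z-1)p)^{mL}$. Markov's inequality, optimized over $z$, yields
$$\Pr(F_L\ge xmL)\le e^{-mL\,\mathrm{kl}(x,p)}\qquad(p<x<1).\tag{6}$$

For every policy, the probability in (2) is at most $A^L$ times its value under uniformly random actions. The uniform policy and $\pi^*$ do not depend on the advice, so we may average (6) over their trajectories. The supremum in (2) therefore has mean at most $A^Le^{-mL\,\mathrm{kl}(\theta,p)}$. The event in (3) implies $F_L\ge mL-k+1>(1-\theta)mL$, so its probability has mean at most $e^{-mL\,\mathrm{kl}(1-\theta,p)}$. ∎

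### B. Analysis and Algorithm

A logarithmic depth $L$ thus gives inverse polynomial accuracy. Two difficulties remain. The nested expectations in (1) must be evaluated at polynomial cost. Also, the adversary must not be able to steer the agent toward the rare states where the filter fails.

Algorithm 1 addresses the first difficulty by combining many coarse estimates with a few accurate ones. Put $M=(m+1)A$ and $\Gamma=(33M)^3$, and let $j_0$ be the least integer with $4^{j_0}\ge19M$.

> **Algorithm 1. FSA$(s,d,k,j)$: Filtered Shaping Advice**
>
> **Input:** state $s$, depth $d$, rank $k$, precision $j\ge1$. Every call uses fresh randomness.
>
> 1. If $s=\bot$ or $d=0$, return $W_{d,k}(s)$. Otherwise set $t=j+j_0$.
> 2. For each action $a$, each $c\in\{0,\dots,m\}$ and each $l\in\{1,\dots,t\}$, average $8^{t-l}$ independent copies of the following variable $Y_l$. Draw $(r,s')$ at $(s,a)$, and set
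>    - $Y_1=r+\mathrm{FSA}(s',d-1,k-c,1)$,
>    - $Y_l=\mathrm{FSA}(s',d-1,k-c,l)-\mathrm{FSA}(s',d-1,k-c,l-1)$ for $l\ge2$.
> 3. Let $\hat q_{a,c}$ be the sum of these $t$ averages.
> 4. Return $\max_c\min\{\phi_{(c)}(s),\max_a\hat q_{a,c}\}$, clipped to $[0,1]$.

**Lemma IV.4.** *For fixed advice, $\mathrm{FSA}(s,d,k,j)$ estimates $W_{d,k}(s)$ with mean squared error at most $4^{-j}$. It makes at most $\Gamma^d16^j$ simulator calls.*

*Proof.* We use induction on $d$; the cases in Step 1 are exact and make no calls. Let $q_{a,c}=\mathbb E_{s,a}[r+W_{d-1,k-c}(s')]$.

The means of the $Y_l$ telescope to $\mathbb E[r+\mathrm{FSA}(s',d-1,k-c,t)]$, which is within $2^{-t}$ of $q_{a,c}$. For $l\ge2$, both terms of $Y_l$ estimate the same number, so $\mathbb EY_l^2\le(2^{-l}+2^{1-l})^2=9\cdot4^{-l}$. Since $Y_1\in[0,2]$, its variance is at most $9/4$ as well. Thus
$$\mathbb E(\hat q_{a,c}-q_{a,c})^2\le4^{-t}+\sum_{l=1}^t\frac{9\cdot4^{-l}}{8^{t-l}}\le19\cdot4^{-t}.$$
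The error of the output is at most $\max_{a,c}|\hat q_{a,c}-q_{a,c}|$. Its mean square is therefore at most $19M\,4^{-t}\le4^{-j}$.

One copy of $Y_l$ costs at most $3\Gamma^{d-1}16^l$ calls. The total is at most
$$3M\Gamma^{d-1}\sum_{l=1}^t8^{t-l}16^l\le6M\,16^{j_0}\,\Gamma^{d-1}16^j.$$
Finally, $4^{j_0}<76M$ gives $6M\,16^{j_0}\le\Gamma$. ∎

For the second difficulty, we let the agent see the filter only through random bits. An *ideal query* at $(s,a)$ returns a fresh Bernoulli variable with mean $Q^*(s,a)$. A *filtered query* draws $(r,s')$ at $(s,a)$ and returns only a Bernoulli variable with mean $\min\{1,\,r+\mathrm{FSA}(s',L,\lceil\theta mL\rceil,j)\}$.

**Lemma IV.5.** *Consider a procedure that never reads the advice and makes at most $N$ ideal queries, adaptively, at states it has seen. Let $\beta\in(0,1)$ and $\xi\le\beta/(3N)$. Replace its queries by filtered queries with*
$$L=\lceil\kappa^{-1}\ln(6N/\beta)\rceil,\qquad j=\lceil\log_2(3N/\beta)\rceil.$$
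*Then the two runs can be coupled to agree with probability at least $1-\beta$, including the randomness of the advice. Each filtered query costs at most $2\Gamma(6N/\beta)^{4+(\ln\Gamma)/\kappa}$ calls.*

*Proof.* Given the advice, a filtered query returns a fresh Bernoulli variable with some mean $Q^\phi(s,a)$. Since $r+V^*(s')\le1$, Lemmas IV.3 and IV.4 show that, for every fixed $(s,a)$,
$$\mathbb E\,|Q^\phi(s,a)-Q^*(s,a)|\le\xi+2e^{-\kappa L}+2^{-j}\le\beta/N.\tag{7}$$

Answer the $t$-th query in the two runs by comparing one uniform variable $U_t$ with $Q^*$ and with $Q^\phi$, respectively. Share all other randomness. Let $(s_t,a_t)$ be the $t$-th query of the *ideal* run. The runs can differ only if some $U_t$ falls between $Q^*(s_t,a_t)$ and $Q^\phi(s_t,a_t)$. The ideal run is independent of the advice, so (7) bounds the probability of each such event by $\beta/N$. The cost follows from Lemma IV.4. ∎

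*Proof of Theorem IV.1(i).* At each real state, make $n_0=\lceil4AH^2/\epsilon^2\rceil$ ideal queries for each action, and play the action with the largest average. Each average has variance at most $1/(4n_0)$, and the loss of the chosen action is at most twice the largest error. Hence
$$\mathbb E[V^*(s_h)-Q^*(s_h,a_h)]\le\sqrt{A/n_0}\le\epsilon/(2H).$$
The sum of these losses over $h$ telescopes to $J^*$ minus the return. So the ideal planner has return at least $J^*-\epsilon/2$. It makes $N=AHn_0\le5A^2H^3/\epsilon^2$ queries. Apply Lemma IV.5 with $\beta=\epsilon/2$. ∎

**Remark IV.6.** For fixed $A$ and $m$, the number of arithmetic operations is also polynomial in $H/\epsilon$. No optimization oracle is needed.

### C. Advice Beyond the Threshold

*Proof of Theorem IV.1(ii) and (iii).* Let the state be the sequence of actions taken so far. Draw $u$ uniformly from the $A^H$ complete sequences, and give reward $1$ at the last step if the agent has played $u$. Then $V^*$ is $1$ on the $H$ proper prefixes of $u$ and $0$ elsewhere. A faulty potential reports $1-V^*$. We reveal all the advice to the planner.

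Let $P_u$ be the law of the advice given $u$, and let $P_0$ make all its entries independent Bernoulli$(p)$ variables. Put $\Lambda_u=dP_u/dP_0$. Under $P_u$, $\ln\Lambda_u$ is a sum of $mH$ bounded, nonconstant, i.i.d. variables with mean $D(p)$.

Run a planner with budget $N$, replacing all rewards by zero. It tries a set $\mathcal Q$ of at most $N+1$ complete sequences, counting the real episode. This set depends only on the advice and the planner's randomness. The true run agrees with this one until $u$ is tried, so it earns a reward only if $u\in\mathcal Q$. For any $t$,
$$\begin{aligned}\Pr(u\in\mathcal Q)&\le\Pr(\ln\Lambda_u>t)+A^{-H}e^t\sum_vP_0(v\in\mathcal Q)\\&\le\Pr(\ln\Lambda_u>t)+(N+1)e^tA^{-H}.\end{aligned}\tag{8}$$
Take $t=H\ln A-2\ln(N+1)$, so that the last term is $1/(N+1)$.

In case (ii), let $N=\lfloor e^{cH}\rfloor$ with $0<2c<\ln A-mD(p)$. The first term tends to zero by the law of large numbers. In case (iii), let $N=\lfloor e^{c\sqrt H}\rfloor$. By the central limit theorem, the first term has a limit below $3/4$ when $c$ is small. In both cases, some fixed $u$ gives at most the average return. ∎

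### D. Learning Without Resets

An *episodic learner* runs complete episodes, and sees the states, rewards and advice along them. It cannot ask for a second sample from a chosen state, which is what FSA relies on.

**Theorem IV.7.** *Let $A=2$, $m=1$ and $p\in(0,1/2)$, and let $H$ be sufficiently large. For every episodic learner that trains for $N\le2^{p\sqrt H/50}$ episodes, there are a task and advice satisfying Assumption III.1 such that:*

1. *$J^*\ge0.9$, and one fixed sequence of actions is optimal from every state;*
2. *the learner's expected reward in episode $N+1$ is at most $0.1$.*

With faultless advice, tasks with the first property need only polynomially many episodes. One fixes the actions in order, comparing the mean of $r+\phi(s')$ under the two choices.

*Proof.* The value will follow a random walk, and a wrong action will cause a small additional loss. The faults will delay the report of this loss without changing the law of the reported steps.

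*Parameters.* Let $z\in(p/4,p/2]$ be a power of two, and set
$$x_0=\lceil5\sqrt H\rceil,\qquad R=\lceil12\sqrt H/z\rceil,\qquad\ell=\lfloor H/R\rfloor\ge p\sqrt H/49-1.$$
Divide the first $R\ell$ steps into $R$ blocks of length $\ell$. Draw $u\in\{0,1\}^H$ uniformly. An *error* is a step $h$ within a block at which $a_h\ne u_h$. Let $I_h=1$ if step $h$ is the first error of its block, and $I_h=0$ otherwise.

Let $\mu(i)=2^{-i-1}$ for $i\ge0$; this law has mean $1$ and variance $2$. With independent $\eta_h\sim\mu$ and $\zeta_h\sim\mathrm{Ber}(z)$, a hidden position evolves as
$$X_1=x_0,\qquad X_{h+1}=X_h+1-\eta_h-I_h\zeta_h.\tag{9}$$
The only reward is $\mathbf 1\{X_{H+1}\ge0\}$, at the last step. Define the nondecreasing functions
$$g_h(x)=\Pr\Big(x+\sum_{t=h}^H(1-\eta_t)\ge0\Big).$$

*A finite MDP that hides the position.* Put $\bar\eta=x_0+H+1$. Let $K$ be a power of two that is at least $\max\{2^{\bar\eta}/z,\ H(N+1)^2\}$. The initial state is a uniform symbol from $\{0,\dots,K-1\}$. Each transition appends the action and a new uniform symbol $y$. Thus the states form $K$ disjoint trees.

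Choose a map $\Psi$ that sends a uniform point of $[0,1)$ to a pair $(\eta,\zeta)\sim\mu\otimes\mathrm{Ber}(z)$, with $(\min\{\eta,\bar\eta\},\zeta)$ constant on each interval $[i/K,(i+1)/K)$. This is possible because the probabilities of the truncated pairs are multiples of $1/K$. Fix independent uniform shifts $\omega(s,a)\in[0,1)$. The transition from $(s,a)$ with symbol $y$ uses the pair $\Psi\big((\omega(s,a)+y/K)\bmod1\big)$ in (9). This assigns a position $X(s)$ to every state and defines the reward.

For every choice of shifts, the truncated pair has exactly the required law when $y$ is uniform. Any $\eta\ge\bar\eta$ makes success impossible, so truncation does not affect values. Backward induction now gives $V^*(s)=g_h(X(s))$ for $s\in S_h$, and shows that $u_h$ is optimal throughout $S_h$. By Chebyshev's inequality, $J^*\ge1-2H/x_0^2\ge0.92$.

*The advice.* We define bits $Z(s)$ down each tree, with $Z=0$ at the roots, and put
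$$Y(s)=X(s)+Z(s),\qquad\phi(s)=g_h(Y(s)).$$
Consider a transition from $s$ to $s'$ at step $h$. Call it *concealing* if $h$ lies in a block, is not the last step of that block, and the block has an error at or before $h$. If the transition is not concealing, set $Z(s')=0$.

For a concealing transition, let $Z^-=\zeta_h$ if $I_h=1$, and $Z^-=Z(s)$ otherwise. Put $\sigma=\eta_h+Z^-$, and set $Z(s')=1$ with probability
$$q(\sigma):=\Pr(\zeta=1\mid\eta+\zeta=\sigma)=\frac{2z}{1+z}\,\mathbf 1\{\sigma\ge1\}\le p.$$
The adversary achieves this by setting $Z(s')=1$ exactly when $s'$ is faulty and an independent coin of bias $q(\sigma)/p$ succeeds. Hence $\phi=V^*$ at every state that is not faulty.

*What the learner sees.* Except with probability at most $1/H$, the $N+1$ episodes start in different trees. In that case all shifts, faults and coins encountered are fresh, and the pairs $(\eta_h,\zeta_h)$ are i.i.d. and independent of the symbols. We reveal $Y_1,\dots,Y_{H+1}$ as they occur. They determine the advice, and also the reward, since $Y_{H+1}=X_{H+1}$.

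Fix $u$, and call $1-(Y_{h+1}-Y_h)$ the *reported drop*. Outside the blocks, and before the first error of a block, it equals $\eta_h$. On a concealing transition it equals $\sigma-Z(s')$.

Suppose that $Z^-\sim\mathrm{Ber}(z)$ conditionally on everything the learner has seen. This holds at a first error. Then $\sigma$ has the law of $\eta+\zeta$, and $Z(s')$ is drawn from the conditional law of $\zeta$ given this sum. Therefore
$$(\sigma-Z(s'),\ Z(s'))\sim\mu\otimes\mathrm{Ber}(z).$$
So the reported drop has law $\mu$, and $Z(s')$ is still $\mathrm{Ber}(z)$ after the drop is seen. By induction, this holds up to the last step of the block. At that step, the reported drop has law $\mu*\mathrm{Ber}(z)$ if the block contains an error, and law $\mu$ otherwise.

Thus the law of the observations depends on $u$ only through whether each completed block was entirely correct. Couple the interaction with one in which every block is treated as incorrect. There the actions are independent of $u$, so the coupling fails with probability at most $(N+1)R\,2^{-\ell}=o(1)$.

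In the latter interaction, the final position has mean $x_0-Rz\le-6\sqrt H$ and variance at most $3H$, whatever the actions. It is nonnegative with probability at most $1/12$. The learner's expected reward is therefore at most $1/12+o(1)$. Some fixed choice of $u$ and the shifts gives at most this average. ∎

## V. Faulty Shaping Advice in Multi-Agent RL

### A. Centralized Training of Cooperative Agents

As in [3], [24], we allow centralized information during training and require decentralized execution. FSA serves as the centralized critic. The trained agents need neither the simulator nor the advice.

**Theorem V.1.** *Consider cooperative tasks with $A=A_0^n$ joint actions, and advice satisfying Assumption III.1 with $\xi=0$. Let $\Pi$ be a known finite class of deterministic decentralized rules, fixed before the advice is generated. Suppose that, for each $h$, some rule in $\Pi$ is optimal at every state of $S_h$.*

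*(i) Let $mD(p)>n\ln A_0$ and $\epsilon,\beta\in(0,1/2)$. Using at most $\big(AH\ln(3|\Pi|)/(\epsilon\beta)\big)^C$ simulator calls, one can find $\hat\pi_1,\dots,\hat\pi_H\in\Pi$ whose value is at least $J^*-\epsilon$ with probability at least $1-2\beta$. Here $C=C(A_0,n,m,p)$. If $m=n$, then $C$ depends only on $A_0$ and $p$.*

*(ii) If $mD(p)\le n\ln A_0$, no bound of this form holds.*

*Proof.* We train forward in time, as in [25], first with ideal queries. At step $h$, use $\hat\pi_1,\dots,\hat\pi_{h-1}$ to draw
$$n_0=\lceil2H^2\epsilon^{-2}\ln(2H|\Pi|/\beta)\rceil$$
independent states. Query every joint action once at each of them; a terminated episode scores zero. Choose $\hat\pi_h\in\Pi$ to maximize the average answer for its actions.

By Hoeffding's inequality, with probability at least $1-\beta$, all these averages are within $\epsilon/(2H)$ of their means. The class contains an optimal rule, so on this event
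$$\mathbb E[V^*(s_h)-Q^*(s_h,\hat\pi_h(s_h))]\le\epsilon/H$$
for every $h$. Sum over $h$, and apply Lemma IV.5 with $N=AHn_0$. Drawing the states adds at most $H^2n_0$ calls.

If $m=n$, we can choose $\theta$ independently of $n$. Then (5) gives $\kappa=n\kappa_0$ with $\kappa_0=\kappa_0(A_0,p)>0$, while $\ln\Gamma\le3n\ln(66A_0)$. So $(\ln\Gamma)/\kappa$ and $(\ln\Gamma)/\ln A$ are bounded independently of $n$. This proves (i).

For (ii), use the tasks of Section IV-C, with $\Pi$ the class of the $A$ constant joint actions. ∎

Since $D(p)<\ln(1/p)$, a single shared potential requires $p<A_0^{-n}$. With one independently faulty potential per agent, the condition is $D(p)>\ln A_0$ for every team size. The cost remains polynomial in the number of joint actions, and hence exponential in $n$.

### B. Competitive Tasks

In a competitive task, both the maximum and the minimum in the backup can select faults. Define
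$$\alpha(x)=\max\{\theta\in[p,1]:\ m\,\mathrm{kl}(\theta,p)\le\ln x\}.$$
Informally, this is the largest fraction of faults that a player with $x$ actions can sustain along a long path. Since $\alpha(1)=p$, the condition in Theorem IV.1(i) is $\alpha(A)+\alpha(1)<1$.

The opponent may know the task and the planner's algorithm, and it sees the play. It does not see the advice, the fault set or the planner's internal computations.

**Theorem V.2.** *Fix $A,B\ge2$, $m\ge1$ and $p\in(0,1/2)$, and let Assumption III.1 hold.*

*(i) If $\alpha(A)+\alpha(B)<1$, there is $C=C(A,B,m,p)$ with the following property. For every $H$ and $\epsilon\in(0,1)$, some planner makes at most $(2H/\epsilon)^C$ calls and has return at least $J^*-\epsilon$, in every competitive task and against every such opponent, whenever $\xi\le\epsilon^3/(30A^2B^2H^3)$.*

*(ii) If $\alpha(A)+\alpha(B)>1$, there are $\epsilon,c>0$ such that, for large $H$, this guarantee requires more than $e^{cH}$ calls, even with deterministic transitions.*

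The converse uses the following result on multiplicative cascades.

**Lemma V.3 (Kahane and Peyrière [26]).** *Let $b\ge2$. Attach i.i.d. nonnegative weights $\lambda$ of mean one to the non-root vertices of the $b$-ary tree. Let $\Sigma_d$ be the average, over paths of length $d$ from the root, of the product of the weights on the path. If $\mathbb E[\lambda\ln\lambda]<\ln b$, then $(\Sigma_d)$ is uniformly integrable.*

*Proof of Theorem V.2(i).* Use (1) with the max-min operator. Let $a^*(s)$ be an optimal team action and $b^*(s,a)$ an optimal reply. In place of (4), we have
$$\begin{aligned}(\mathcal TW-V^*)(s)&\le\max_a\mathbb E_{s,a,b^*(s,a)}[(W-V^*)(s')],\\(V^*-\mathcal TW)(s)&\le\max_b\mathbb E_{s,a^*(s),b}[(V^*-W)(s')].\end{aligned}$$
The induction in Lemma IV.2 then gives (2) with a supremum over team policies against $b^*$, and (3) with a supremum over opponent policies against $a^*$. Replacing these policies by uniform ones costs factors $A^L$ and $B^L$. For $\theta\in(\alpha(A),1-\alpha(B))$, Lemma IV.3 therefore holds with
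$$\kappa=\min\{m\,\mathrm{kl}(\theta,p)-\ln A,\ \ m\,\mathrm{kl}(1-\theta,p)-\ln B\}>0.$$

In Algorithm 1, estimate one expectation for each triple $(a,b,c)$, and use $\max_a\min_b$ in Step 4. This map is also nonexpansive in the maximum norm, so Lemma IV.4 holds with $M=(m+1)AB$.

The ideal planner queries each pair $(a,b)$ exactly $\lceil4ABH^2/\epsilon^2\rceil$ times per step, and plays an empirical max-min action. As before,
$$\mathbb E\big[V^*(s_h)-\min_bQ^*(s_h,a_h,b)\big]\le\epsilon/(2H).$$
Its return is thus at least $J^*-\epsilon/2$ against any opponent. The ideal planner and the opponent together form a procedure that never reads the advice. Lemma IV.5 with $\beta=\epsilon/2$ completes the proof. ∎

*Proof of Theorem V.2(ii).* The hypothesis allows us to choose $\theta\in(p,1-p)$ with
$$m\,\mathrm{kl}(\theta,p)<\ln A,\qquad m\,\mathrm{kl}(1-\theta,p)<\ln B.\tag{10}$$

*A random game.* Take a tree of depth $d=H-1$ in which the children of each vertex form an $A\times B$ array. Assign bits from the root downward.

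- Below a $0$, each row has one $0$, in an independent uniform position, and $1$ elsewhere.
- Below a $1$, one uniformly chosen row consists of $1$s, and the other rows are generated as below a $0$.

Each leaf pays its bit, so every bit is the max-min value of its vertex. Faulty potentials flip the bit. Let $P_x$ be the joint law of the tree and its advice when the root has bit $x$. We reveal all this advice to the planner.

At step $1$, one team action enters the tree, and the others terminate with reward $1/2$. The value of this initial state is $1$ or $1/2$, and faulty potentials there report the other number. For either $x$, all $m$ potentials there report $1$ with probability at least $p^m$, independently of everything else. Condition on this event.

Against an optimal opponent, a wrong initial decision loses $1/2$. A planner with the stated guarantee must therefore satisfy
$$P_0(\text{enter})\le2\epsilon/p^m,\qquad P_1(\text{do not enter})\le2\epsilon/p^m.\tag{11}$$

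*A marked path.* The *critical* children of a vertex with bit $0$ are its $A$ children with bit $0$. Those of a vertex with bit $1$ are the $B$ children in its row of $1$s. Mark a uniformly random root-to-leaf path $u$ through critical children.

For either root bit, each step $(a,b)$ of $u$ is uniform on the array. Given that step, the other entries of row $a$ are $1$, and every other row has one independent uniform $0$. Hence $u$, together with all bits and advice off $u$, has the same law for $x=0$ and $x=1$.

Let $\tilde P_x$ be obtained by redrawing all advice on $u$ as independent Bernoulli$(\theta)$ variables. We can couple $\tilde P_0$ and $\tilde P_1$ so that the only difference visible to the planner is the reward at the leaf of $u$.

*The planner still decides correctly.* Under $\tilde P_0$, faults on $u$ have rate $\theta$. Let $\lambda(s)$ be the likelihood ratio of rate $\theta$ to rate $p$ for the $m$ fault indicators at $s$. Let $\Lambda_v$ be the product of $\lambda$ over the internal vertices of a path $v$. After forgetting the mark,
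$$\frac{d\tilde P_0}{dP_0}=A^{-d}\sum_{v\ \text{critical}}\Lambda_v.$$
Under $P_0$, this is the bounded weight of the root times an $A$-ary cascade $\Sigma_{d-1}$, with $\mathbb E[\lambda\ln\lambda]=m\,\mathrm{kl}(\theta,p)$. Likewise, $d\tilde P_1/dP_1$ is a bounded weight times a $B$-ary cascade, with $\mathbb E[\lambda\ln\lambda]=m\,\mathrm{kl}(1-\theta,p)$.

By (10) and Lemma V.3, both families of densities are uniformly integrable. So there is $\delta>0$, independent of $H$, such that an event of $P_x$-probability at most $\delta$ has $\tilde P_x$-probability at most $1/3$. This includes events that depend on the planner's randomness. Taking $\epsilon=\delta p^m/2$ in (11) gives
$$\tilde P_1(\text{enter})-\tilde P_0(\text{enter})\ge1/3.\tag{12}$$

*The planner does not find the marked leaf.* Let $\mathcal Q$ be the set of at most $N$ leaves examined before the first decision. As in (8), for any $t$,
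$$\tilde P_0(u\in\mathcal Q)\le\tilde P_0(\ln\Lambda_u>t)+Ne^tA^{-d}.$$
Choose $0<2c<\ln A-m\,\mathrm{kl}(\theta,p)$ and $t=d(\ln A-2c)$. The first term tends to zero by the law of large numbers. The second does so if $N\le e^{cH}$. The coupled runs then make the same decision with probability tending to one, which contradicts (12). ∎

## VI. Numerical Values of the Thresholds

Table I evaluates the formulas above; it does not report experiments. For a competitive task with $A=B$ and one potential, the condition $\alpha(A)<1/2$ simplifies to $4p(1-p)A^2<1$.

**Table I. Critical error rates with a resettable simulator.**

| Setting | Potentials | Critical $p$ (approx.) |
|---|---|---|
| One agent, 2 actions | 1 | $0.223$ |
| One agent, 5 actions | 1 | $0.112$ |
| Six cooperating agents, 5 actions each | 1 | $6.4\times10^{-5}$ |
| Six cooperating agents, 5 actions each | 6 | $0.112$ |
| Team and opponent, 2 actions each | 1 | $0.067$ |
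| Team and opponent, 5 actions each | 1 | $0.010$ |

## VII. Conclusion

This paper determined the rate of random, permanent faults that an otherwise accurate potential can contain while still permitting polynomial-cost planning. With a resettable simulator, stochastic transitions and adversarial faulty values do not lower the threshold below its value for a deterministic tree. Without resets, no positive constant error rate can be tolerated at polynomial cost in the worst case. We also found the thresholds for cooperative teams and for turn-based games against an opponent who does not see the advice.

The positive results have three main limitations. The polynomial exponents are large, and grow near the threshold. Advice that is not faulty must approximate $V^*$ to inverse polynomial accuracy. Assumption III.1 also excludes a fault that follows the agent for many steps, as happens when a time-independent potential is used in a task with loops. Open questions include the threshold for such potentials, the exact episode complexity without resets, and the competitive case $\alpha(A)+\alpha(B)=1$.

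## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[2] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[3] B. Xiao, B. Ramasubramanian, and R. Poovendran, "Shaping advice in deep reinforcement learning," arXiv:2202.09489, 2022.

[4] E. Wiewiora, G. Cottrell, and C. Elkan, "Principled methods for advising reinforcement learning agents," *ICML*, 2003.

[5] N. Khabibullaev and R. Dandekar, "Policy invariance is not learning invariance: Potential-based reward shaping for navigation with a limited view," arXiv:2611.30492, 2026.

[6] A. Gupta, A. Pacchiano, Y. Zhai, S. M. Kakade, and S. Levine, "Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity," *NeurIPS*, 2022.

[7] N. Golowich and A. Moitra, "Can Q-learning be improved with advice?" *COLT*, 2022.

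[8] C.-A. Cheng, A. Kolobov, and A. Swaminathan, "Heuristic-guided reinforcement learning," *NeurIPS*, 2021.

[9] D. Rohatgi et al., "Taming imperfect process verifiers: A sampling perspective on backtracking," arXiv preprint, 2025.

[10] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[11] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[12] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[13] L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh, "Navigating in trees with permanently noisy advice," *ACM Trans. Algorithms*, vol. 17, 2021.

[14] D. S. Nau, "An investigation of the causes of pathology in games," *Artificial Intelligence*, vol. 19, 1982.

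[15] J. Pearl, "On the nature of pathology in game searching," *Artificial Intelligence*, vol. 20, 1983.

[16] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[17] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[18] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," *ICML*, 2023.

[19] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv preprint, 2023.

[20] Y. Wang, R. Wang, and S. M. Kakade, "An exponential lower bound for linearly realizable MDPs with constant suboptimality gap," *NeurIPS*, 2021.

[21] Z. Mhammedi, D. J. Foster, and A. Rakhlin, "The power of resets in online reinforcement learning," arXiv:2404.15417, 2024.

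[22] A. Krishnamurthy, G. Li, and A. Sekhari, "The role of environment access in agnostic reinforcement learning," arXiv:2504.05405, 2025.

[23] P. J. Burke, "The output of a queuing system," *Operations Research*, vol. 4, 1956.

[24] R. Lowe, Y. Wu, A. Tamar, J. Harb, P. Abbeel, and I. Mordatch, "Multi-agent actor-critic for mixed cooperative-competitive environments," *NeurIPS*, 2017.

[25] S. Ross and J. A. Bagnell, "Efficient reductions for imitation learning," *AISTATS*, 2010.

[26] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Advances in Mathematics*, vol. 22, 1976.
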